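\documentclass[12pt,a4paper]{article}
\usepackage[margin=25truemm]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,enumitem,natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\Bias}{\operatorname{Bias}}
\newcommand{\GB}{\hat\beta_{\mathrm{GB}}}
\newcommand{\ttl}[1]{\textbf{\textup{(#1)}}}

\title{Optimal Bias Rates in Cox Regression Models Using Composite Partial Likelihood and Polynomial Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The composite partial likelihood allows Gibbs sampling in Cox regression, and Tamano and Tomo bounded the bias of the resulting generalized Bayes estimator by $O(n^{-1/2})$.
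We determine how far this bias can be reduced when the covariates are bounded and the baseline hazard and the censoring law are unknown.
We prove three results.
(i) The bias of the generalized Bayes estimator is $\mu/n+O(n^{-2})$, with an explicit vector $\mu$ that need not vanish.
(ii) A re-centering of the posterior gives a semiparametrically efficient estimator with bias $O(e^{-cn})$, and no estimator has a superexponentially small worst-case bias.
(iii) If the covariates have a bounded density and an event is observed with probability at least $\rho$, the minimax bias is $\{(1-\sqrt\rho)/(1+\sqrt\rho)\}^{n}e^{o(n)}$.
For $\rho\ge1/4$ an efficient estimator attains this rate.
For every $\rho$ we characterize the best rate among efficient estimators, and we show that it is strictly slower when events are rare.
\end{abstract}

\section{Introduction}

The Cox regression model \citep{cox1972} describes covariate effects on a censored event time while leaving the baseline hazard unspecified.
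Its coefficients are usually estimated by maximizing the partial likelihood, which is asymptotically efficient but biased in finite samples.
The bias matters when events are few, and also when estimates from many studies are averaged, because averaging does not reduce it.

Working in the general Bayesian framework of \citet{bissiri2016}, \citet{tamano2025} replaced the partial likelihood by a product of pairwise logistic terms and obtained a Gibbs sampler, GS4Cox.
Their main theorem (Theorem~3.3) states that the posterior mean has bias $O(n^{-1/2})$, which is the order of the standard error.
\citet{ohigashi2026} later developed samplers based on rank-ordered likelihoods and compared biases by simulation.

Several methods remove a bias term of order $n^{-1}$.
For the partial likelihood, \citet{colosimo2000} evaluated this term, and \citet{heinze2001} adapted the penalty of \citet{firth1993}.
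\citet{kosmidis2024} treated general estimating functions.
Recently, \citet{yano2026} obtained bias $o(n^{-1})$ for corrected posterior-type estimators built from general random criteria.
For smooth functionals, corrections of any fixed order are available \citep{withers2010}, and higher-order debiasing has been developed extensively \citep{jiao2017,zhou2021,koltchinskii2023,chang2026}.
To our knowledge, none of this work identifies the smallest bias attainable in the Cox model or decides whether it is compatible with efficiency.

In this study, we answer both questions on the exponential scale.
First, we find the exact order of the bias of the generalized Bayes estimator.
Second, we use that estimator as a pilot for an efficient estimator with exponentially small bias, allowing discrete covariates.
Third, for continuous covariates, we determine the optimal base of the exponential, with and without the requirement of efficiency.
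The base depends only on the lower bound $\rho$ on the event probability.
It is smaller than $1-\rho$, so the bias can be exponentially smaller than the worst-case probability that the sample contains no event at all.

Section~\ref{sec:related} fixes notation and recalls the methods on which we build.
Section~\ref{sec:method} presents the results and the algorithm, and Section~\ref{sec:discussion} discusses their scope.
All proofs are in the appendices.

\section{Related Work}
\label{sec:related}

This section recalls the Cox model, the composite partial likelihood, and two ideas from functional estimation.
We write $|\cdot|$ for the maximum norm of a vector and for the induced norm of a matrix or multilinear map, and we set $\sigma(x):=1/(1+e^{-x})$.

\subsection{Cox Regression Models}

We observe independent copies $\mathcal D_i=(T_i,\delta_i,X_i)$, $i\le n$, of a follow-up time, an event indicator and a covariate vector in $[-1,1]^p$, with $p$ fixed.
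The hazard is $h_0(t)\exp(X^\top\beta_0)$, and censoring is independent of the event time given $X$.
The coefficient $\beta_0$ lies in a compact set $\mathcal B_0$ of diameter $d_0>0$.
The risk set is $\mathcal R(t):=\{j:T_j\ge t\}$.

Let $\phi_i$ be the efficient score of subject $i$ and let $\mathcal I:=\operatorname{Var}(\phi_i)$; formulas are given in Section~\ref{app:dgp}.
The maximum partial likelihood estimator has influence function $\mathcal I^{-1}\phi_i$ \citep{andersen1982}, and $\mathcal I^{-1}$ is the semiparametric variance bound \citep{begun1983}.
Accordingly, we call a sequence of estimators \emph{efficient} on a class $\mathcal P$ of laws if
\[
\sup_{P\in\mathcal P}\ n\,\E_P\Bigl|\hat\beta_n-\beta_0-\frac1n\sum_{i=1}^n\mathcal I^{-1}\phi_i\Bigr|^2\longrightarrow0 .
\]
Estimators are assumed integrable under each law considered, and we write
\[
\Bias_{\mathcal P}(\hat\beta):=\sup_{P\in\mathcal P}|\E_P\hat\beta-\beta_0| .
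\]

\subsection{Composite Partial Likelihood and Affine Calibration}
\label{subsec:cpl}

For $i\ne j$, put
\[
Z_{ij}:=X_i-X_j,\qquad Y_{ij}:=\delta_i\one\{T_j\ge T_i\},\qquad \Delta_{ij}:=Y_{ij}+Y_{ji}.
\]
The pair is \emph{comparable} if $\Delta_{ij}=1$.
The generalized Bayes estimator $\GB$ of \citet{tamano2025} is the mean of the density on a compact parameter space $\mathcal B$ that is proportional to
\[
\pi(\beta)\exp\{\eta\,\ell_n(\beta)\},\qquad \ell_n(\beta):=\sum_{i\ne j}Y_{ij}\log\sigma(Z_{ij}^\top\beta),
\]
where $\pi$ is the prior and $\eta>0$ is the learning rate.
They then transform each draw $\beta$ to $\beta^\ddagger+\Omega(\beta-\GB)$.
The matrix $\Omega$ sets the spread, and the center $\beta^\ddagger$ may be any statistic.
The mean of the calibrated posterior is $\beta^\ddagger$, so its bias is governed entirely by the choice of center.

\subsection{Polynomial Methods for Bias Reduction}

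We borrow two ideas.
The first is to expand the target around a pilot estimate and to estimate the terms without bias from independent data \citep{jiao2017,koltchinskii2023}.
The second is that expectations in a binomial model are polynomials in the success probability.
\citet{wu2019} combined this type of observation with Chebyshev polynomials to estimate a support size, and the same extremal polynomial appears in our lower bound.
Our main task is the converse: to show that the full Cox model is no harder, on the exponential scale, than a binomial submodel.

\section{Proposed Method}
\label{sec:method}

In this section, we evaluate the bias of $\GB$, construct a new center, and determine the optimal rates.
Define the pairwise score and curvature by
\[
\psi_{ij}:=\{Y_{ij}-\Delta_{ij}\sigma(Z_{ij}^\top\beta_0)\}Z_{ij},\qquad
H_{ij}:=\Delta_{ij}\sigma'(Z_{ij}^\top\beta_0)Z_{ij}Z_{ij}^\top,\qquad J:=\E H_{12}.
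\]
Conditions \ref{rc1} and \ref{rc2} of Section~\ref{app:rc} are assumed throughout.
For $\lambda>0$, $0<\rho<1$ and $L\ge2^{-p}$, we consider the classes
\begin{align*}
\mathcal P(\lambda)&:=\{P: J\succeq\lambda I_p\},\\
\mathcal Q(\rho,L)&:=\{P: P(\delta=1)\ge\rho,\ X\text{ has a Lebesgue density bounded by }L\}.
\end{align*}
By Lemma~\ref{lem:info}, each $\mathcal Q(\rho,L)$ is contained in some $\mathcal P(\lambda)$.

\subsection{Exact Bias Order of the Generalized Bayes Estimator}

For fixed $u,v\in\mathbb R^p$, let $Q[u,v]:=\E\{\Delta_{12}\sigma''(Z_{12}^\top\beta_0)(Z_{12}^\top u)(Z_{12}^\top v)Z_{12}\}$, and set
\[
\mu:=-J^{-1}\,\E\bigl\{4H_{12}J^{-1}\psi_{13}+2Q[J^{-1}\psi_{12},J^{-1}\psi_{13}]\bigr\}.
\]

\begin{proposition}\ttl{Bias expansion of the generalized Bayes estimator}
\label{prop:gb}
There is a constant $C$ such that, for all $P\in\mathcal P(\lambda)$, $n\ge2$ and $\eta>0$,
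\[
\Bigl|\E_P\GB-\beta_0-\frac{\mu}{n}\Bigr|\le\frac{C(1+\eta^{-1})}{n^2}.
\]
If $p=1$, $X$ is uniform, $h_0\equiv1$, there is no censoring and $\beta_0\neq0$, then $\mu\beta_0>0$.
\end{proposition}
\noindent
Proposition~\ref{prop:gb} replaces $O(n^{-1/2})$ by the sharp order $n^{-1}$.
Since $\mu$ involves neither $\pi$ nor $\eta$, no fixed prior or learning rate removes the leading term.
The proof is in Section~\ref{app:gb}.
From now on $\eta$ is fixed.

\subsection{Polynomial Correction of the Posterior Center}
\label{subsec:correction}

The construction uses three disjoint folds of $m$ subjects each.
From the first fold we compute the generalized Bayes estimator, denoted by $\theta$, and the observed partial likelihood information per subject at $\theta$.
We raise all eigenvalues of this matrix to at least $\lambda_1$, the constant in Lemma~\ref{lem:info}, and denote the inverse by $M$.
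From the second fold we form
\begin{equation}
\label{eq:G}
G(\beta):=\beta+M\Psi(\beta;\theta),\qquad
\Psi(\beta;\theta):=\frac1m\sum_i\delta_i\,
\frac{\sum_{j\in\mathcal R(T_i)}(X_i-X_j)e^{X_j^\top\beta}}{\sum_{j\in\mathcal R(T_i)}e^{X_j^\top\theta}} .
\end{equation}
Here $\Psi$ is a weighted pairwise estimating function in the style of \citet{mantel1959}.
It is entire in $\beta$ and equals the averaged Cox score at $\beta=\theta$.
Thus $G(\theta)$ is a sample-split one-step estimator \citep{schick1986}, whereas the unobservable value $G(\beta_0)$ has mean exactly $\beta_0$.
The third fold is used to estimate $G(\beta_0)$.

For $0<h\le2$ and $0<\gamma\le1$, an \emph{$(h,\gamma)$-frame} is a set of $p$ disjoint comparable pairs whose covariate differences $Z_1,\dots,Z_p$ satisfy
\[
|Z_j|\le h,\qquad |\mathbf Z^{-1}|\le(\gamma h)^{-1},\qquad\text{where }\mathbf Z:=(Z_1,\dots,Z_p)^\top .
\]
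Pairs are oriented by the order of their indices, and $Y_1,\dots,Y_p$ denote their outcomes.
With $\sigma_j:=\sigma(Z_j^\top\theta)$, attach to the frame
\[
V:=\mathbf Z^{-1}\Bigl(\frac{Y_j-\sigma_j}{\sigma_j(1-\sigma_j)}\Bigr)_{j\le p},\qquad
A(w):=\mathbf Z^{-1}\operatorname{diag}\{\chi_j(Z_j^\top w)\}\,\mathbf Z,
\]
where $\chi_j(s):=(e^s-1)/[s\{1+\sigma_j(e^s-1)\}]$ and $\chi_j(0)=1$.
Given $d$ batches of disjoint frames, let $V_g$ and $A_g$ be the averages of $V$ and $A$ over batch $g$.

For a power series $f$ in $w\in\mathbb C^p$, write $f(w)=f(0)+\sum_lw_l(D_lf)(w)$, where each nonconstant monomial is assigned to the first variable that it contains.
Define
\begin{equation}
\label{eq:rec}
f_0:=f,\qquad f_g(w):=\sum_{l=1}^p(D_lf_{g-1})(w)\,\{A_g(w)^{-1}V_g\}_l,\qquad
\hat f:=\sum_{g=0}^{d-1}f_g(0).
\end{equation}
The statistic $\hat f$ estimates $f(\beta_0-\theta)$, and each additional batch reduces the bound on its bias by a constant factor.
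We apply it to the coordinates of $G(\theta+\cdot)$, take $d$ proportional to $n$, and average over rotations of the folds.
The resulting center $\beta^\ddagger_n$ is specified in Algorithm~\ref{alg}.

\begin{theorem}\ttl{Efficiency with exponentially small bias}
\label{thm:exp}
For every $\lambda>0$, the constants in Algorithm~\ref{alg} can be chosen so that, for some $c,C>0$, all large $n$ and all $P\in\mathcal P(\lambda)$,
\[
|\E_P\beta_n^\ddagger-\beta_0|\le Ce^{-cn},\qquad
\E_P\Bigl|\beta_n^\ddagger-\beta_0-\frac1n\sum_{i=1}^n\mathcal I^{-1}\phi_i\Bigr|^2\le\frac{C\log n}{n^2}.
\]
Conversely, if $\lambda$ is sufficiently small, every estimator satisfies $\Bias_{\mathcal P(\lambda)}(\hat\beta)\ge(d_0/2)3^{-n}$.
\end{theorem}
\noindent
Theorem~\ref{thm:exp} shows that a single re-centering removes all polynomial orders of the bias at no first-order cost in variance.
The proof is in Section~\ref{app:exp}.

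\subsection{Optimal Exponential Rates}

For $e=(e_0,\dots,e_m)\in\mathbb R^{m+1}$, let $B_e(x):=\sum_j\binom mjx^j(1-x)^{m-j}e_j$.
Call $e$ \emph{admissible} if $e_0=1$ and $B_{e^2}\le1$ on $[\rho,1]$, where $e^2:=(e_j^2)_j$.
Define
\[
\kappa(\rho):=\frac{1-\sqrt\rho}{1+\sqrt\rho},\qquad
\kappa_*(\rho):=\inf_{m\ge1}\ \inf_{e\in\mathbb R^{m+1}\text{ admissible}}\ \max_{x\in[\rho,1]}|B_e(x)|^{1/m}.
\]
Our main result is the following.

\begin{theorem}\ttl{Minimax bias in Cox regression}
\label{thm:main}
Let $\mathcal Q=\mathcal Q(\rho,L)$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For every $n$, every estimator satisfies $\Bias_{\mathcal Q}(\hat\beta)\ge(d_0/2)\kappa(\rho)^n$.
There is a sequence of estimators with
\[
\Bias_{\mathcal Q}(\hat\beta_n)\le\kappa(\rho)^ne^{o(n)}.
\]
\item For every $n$, every estimator with $\sup_{P\in\mathcal Q}\E_P|\hat\beta-\beta_0|^2\le d_0^2/4$ satisfies $\Bias_{\mathcal Q}(\hat\beta)\ge(d_0/2)\kappa_*(\rho)^n$.
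There is a sequence of estimators, efficient on $\mathcal Q$, with
\[
\Bias_{\mathcal Q}(\hat\beta_n)\le\kappa_*(\rho)^ne^{o(n)}.
\]
\end{enumerate}
\end{theorem}
\noindent
An efficient sequence meets the mean squared error condition in (b) for all large $n$.
Hence Theorem~\ref{thm:main} identifies the optimal base both among all estimators and among efficient ones.
Neither base depends on $p$, $L$ or $\mathcal B_0$.

\begin{proposition}\ttl{The cost of efficiency}
\label{prop:kappa}
If $\rho\ge1/4$, then $\kappa_*(\rho)=\kappa(\rho)$.
There is an absolute constant $C$ such that, for $\rho\le1/2$,
\[
e^{-C\rho}\le\kappa_*(\rho)\le\frac{1-\rho}{1+\rho}\le e^{-2\rho}.
\]
Since $\kappa(\rho)\le e^{-2\sqrt\rho}$, it follows that $\kappa_*(\rho)>\kappa(\rho)$ for all sufficiently small $\rho$.
\end{proposition}
\noindent
For example, if the censoring probability is at most $3/4$, the optimal bias is $3^{-n+o(n)}$, and an efficient estimator attains it.
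The proofs are in Sections~\ref{app:lower}--\ref{app:kappa}.

\subsection{Whole Algorithm}

Algorithm~\ref{alg} collects the steps behind Theorem~\ref{thm:exp}.
The estimator in Theorem~\ref{thm:main}(b) has the same form.
It uses more folds, pairs only subjects with nearby covariates, and applies a different rule when there are too few frames.

\begin{algorithm}[htbp]
\caption{Bias-corrected center for GS4Cox}
\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} data, prior, learning rate, constants $\lambda_1,\gamma,c_2>0$, and a batch size $b$.
\STATE Form three folds of size $m=\lfloor n/3\rfloor$ and set $d=\lfloor c_2m\rfloor$.
\FOR{each cyclic rotation of the folds}
\STATE Compute $\theta$ and $M$ from the first fold, and the map $G$ in \eqref{eq:G} from the second.
\STATE Cut the third fold into consecutive groups of $p$ pairs and keep the $(2,\gamma)$-frames.
\IF{there are at least $(b+2)d$ frames}
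\STATE Form, in order, two batches of $d$ frames and $d-2$ batches of $b$ frames.
\STATE Obtain $\hat G$ by applying \eqref{eq:rec} to each coordinate of $G(\theta+\cdot)$.
\ELSE
\STATE Set $\hat G=G(\theta)$.
\ENDIF
\ENDFOR
\STATE Return the average $\beta_n^\ddagger$ of the three values of $\hat G$.
\end{algorithmic}
\end{algorithm}

\begin{remark}\ttl{Computation}
The statistic $\hat f$ involves only Taylor coefficients of total degree below $d$.
For fixed $p$, Algorithm~\ref{alg} therefore needs polynomially many arithmetic operations once the pilots are available.
\end{remark}

\section{Discussion}
\label{sec:discussion}

We sharpened the $O(n^{-1/2})$ bias bound of \citet{tamano2025} to an exact $n^{-1}$ expansion and showed that re-centering makes the bias exponentially small.
With continuous covariates, the only obstruction on the exponential scale is the unknown fraction of subjects who leave the study before they can fail.
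The other nuisance components contribute a factor $e^{o(n)}$.

The results have limitations.
We assume bounded covariates, whereas \citet{tamano2025} impose conditions directly on derivatives of the loss.
Event times are continuous, and the tuning constants depend on the class of laws.
The estimators in Theorem~\ref{thm:main} establish what is attainable, but we do not claim that they can be computed in polynomial time, and we have not studied any of the estimators numerically.
Finally, for $\rho<1/4$ we have only a variational formula and bounds for $\kappa_*(\rho)$, and for discrete covariates we have not determined the optimal base.

\begin{thebibliography}{99}
\small
\bibitem[Andersen and Gill(1982)]{andersen1982} Andersen, P.~K. and Gill, R.~D. (1982). Cox's regression model for counting processes: a large sample study. \emph{Ann. Statist.}, 10:1100--1120.
\bibitem[Begun et~al.(1983)]{begun1983} Begun, J.~M., Hall, W.~J., Huang, W.-M., and Wellner, J.~A. (1983). Information and asymptotic efficiency in parametric-nonparametric models. \emph{Ann. Statist.}, 11:432--452.
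\bibitem[Bissiri et~al.(2016)]{bissiri2016} Bissiri, P.~G., Holmes, C.~C., and Walker, S.~G. (2016). A general framework for updating belief distributions. \emph{J. R. Stat. Soc. B}, 78:1103--1130.
\bibitem[Chang and Kuchibhotla(2026)]{chang2026} Chang, W. and Kuchibhotla, A.~K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
\bibitem[Colosimo et~al.(2000)]{colosimo2000} Colosimo, E.~A., Silva, A.~F., and Cruz, F.~R.~B. (2000). Bias evaluation in the proportional hazards model. \emph{J. Stat. Comput. Simul.}, 65:191--201.
\bibitem[Cox(1972)]{cox1972} Cox, D.~R. (1972). Regression models and life-tables. \emph{J. R. Stat. Soc. B}, 34:187--220.
\bibitem[Firth(1993)]{firth1993} Firth, D. (1993). Bias reduction of maximum likelihood estimates. \emph{Biometrika}, 80:27--38.
\bibitem[Heinze and Schemper(2001)]{heinze2001} Heinze, G. and Schemper, M. (2001). A solution to the problem of monotone likelihood in Cox regression. \emph{Biometrics}, 57:114--119.
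\bibitem[Hoeffding(1963)]{hoeffding1963} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30.
\bibitem[Holt and Prentice(1974)]{holt1974} Holt, J.~D. and Prentice, R.~L. (1974). Survival analyses in twin studies and matched pair experiments. \emph{Biometrika}, 61:17--30.
\bibitem[Jiao and Han(2017)]{jiao2017} Jiao, J. and Han, Y. (2017). Bias correction with jackknife, bootstrap, and Taylor series. arXiv:1709.06183.
\bibitem[Koltchinskii and Li(2023)]{koltchinskii2023} Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.
\bibitem[Kosmidis and Lunardon(2024)]{kosmidis2024} Kosmidis, I. and Lunardon, N. (2024). Empirical bias-reducing adjustments to estimating functions. \emph{J. R. Stat. Soc. B}, 86:62--89.
\bibitem[Mantel and Haenszel(1959)]{mantel1959} Mantel, N. and Haenszel, W. (1959). Statistical aspects of the analysis of data from retrospective studies of disease. \emph{J. Natl. Cancer Inst.}, 22:719--748.
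\bibitem[Ohigashi et~al.(2026)]{ohigashi2026} Ohigashi, T., Orihara, S., and Sugasawa, S. (2026). Efficient Bayesian inference in the Cox model via rank-ordered likelihood. arXiv:2604.06034.
\bibitem[Schick(1986)]{schick1986} Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. \emph{Ann. Statist.}, 14:1139--1151.
\bibitem[Tamano and Tomo(2025)]{tamano2025} Tamano, S. and Tomo, Y. (2025). Efficient Gibbs sampling in Cox regression models using composite partial likelihood and P\'olya-Gamma augmentation. arXiv:2506.04675.
\bibitem[Withers and Nadarajah(2010)]{withers2010} Withers, C.~S. and Nadarajah, S. (2010). Nonparametric estimates of low bias. arXiv:1008.0127.
\bibitem[Wu and Yang(2019)]{wu2019} Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.}, 47:857--883.
\bibitem[Yano(2026)]{yano2026} Yano, S. (2026). Invariant measures as estimators: second-order stochastic expansions and bias reduction. arXiv:2609.39355.
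\bibitem[Zhou et~al.(2021)]{zhou2021} Zhou, F., Li, P., and Zhang, C.-H. (2021). High-order statistical functional expansion and its application to some nonsmooth problems. arXiv:2112.15591.
\end{thebibliography}

\appendix

\section{Data-Generating Process}
\label{app:dgp}

Let $T^*$ and $C^*$ be the event and censoring times, $T=T^*\wedge C^*$, and $\delta=\one\{T^*\le C^*,\ T^*<\infty\}$.
With $N_i(t):=\delta_i\one\{T_i\le t\}$, the processes
\[
\mathcal M_i(t):=N_i(t)-\int_0^t\one\{T_i\ge s\}e^{X_i^\top\beta_0}h_0(s)\dd s
\]
are orthogonal square-integrable martingales.
Almost surely, no two events occur at the same time.
Let $\bar x(t)$ and $v(t)$ be the mean and covariance of $X$ under the law proportional to $\one\{T\ge t\}e^{X^\top\beta_0}\dd P$.
Then
\[
\phi_i:=\int\{X_i-\bar x(t)\}\dd\mathcal M_i(t),\qquad \mathcal I=\E\{\delta\,v(T)\}.
\]

The next lemma is the classical matched-pair identity \citep{holt1974}.

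\begin{lemma}\ttl{Comparable pairs are logistic observations}
\label{lem:pair}
We have
\[
P(Y_{12}=1\mid X_1,X_2,\Delta_{12},T_1\wedge T_2)=\Delta_{12}\,\sigma(Z_{12}^\top\beta_0).
\]
\end{lemma}
\begin{proof}
Given the covariates, the subdensity of $T_1\wedge T_2$ on $\{Y_{12}=1\}$ is
\[
e^{X_1^\top\beta_0}h_0(t)P(T_1\ge t\mid X_1)P(T_2\ge t\mid X_2).
\]
On $\{Y_{21}=1\}$ only the first factor changes, to $e^{X_2^\top\beta_0}$.
\end{proof}

For a collection of disjoint pairs chosen using the covariates, the \emph{design} consists of all covariates, the values of $\Delta_{ij}$ and $T_i\wedge T_j$ for these pairs, the complete data of all other subjects, and any auxiliary randomization.
By Lemma~\ref{lem:pair}, given the design, the outcomes of the comparable pairs are independent logistic observations.

\section{Omitted Proofs}

\subsection{Regularity Conditions}
\label{app:rc}

\begin{enumerate}[label=(RC\arabic*),leftmargin=*]
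\item\label{rc1} The set $\mathcal B\subset\mathbb R^p$ is compact, and $\beta_0$ lies in a compact subset $\mathcal B_0$ of its interior with diameter $d_0>0$ in the maximum norm. The prior density is positive and Lipschitz on $\mathcal B$.
\item\label{rc2} The covariates lie in $[-1,1]^p$. The baseline hazard is nonnegative and locally integrable. The censoring time takes values in $[0,\infty]$ and is independent of $T^*$ given $X$.
\end{enumerate}
Constants $c,C>0$ may change from line to line.
They do not depend on $n$, and they and all $o(\cdot)$ terms are uniform over the class of laws under consideration.

\begin{lemma}\ttl{Nondegeneracy}
\label{lem:info}
There is $\lambda_1>0$ such that $\mathcal I\succeq\lambda_1I_p$ on $\mathcal P(\lambda)$.
Moreover, $\mathcal Q(\rho,L)\subset\mathcal P(\lambda)$ for some $\lambda>0$.
\end{lemma}
\begin{proof}
Write $Z=Z_{12}$ and $\Sigma:=\E(\Delta_{12}ZZ^\top)$, so that $c\Sigma\preceq J\preceq\Sigma$.
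With $s_0(t):=\E(\one\{T\ge t\}e^{X^\top\beta_0})\le C$, we have $\mathcal I=\int vs_0h_0\dd t$ and
\begin{align*}
2v(t)s_0(t)^2&=\E\bigl(\one\{T_1\wedge T_2\ge t\}e^{(X_1+X_2)^\top\beta_0}ZZ^\top\bigr),\\
\Sigma&=\int\E\bigl(\one\{T_1\wedge T_2\ge t\}(e^{X_1^\top\beta_0}+e^{X_2^\top\beta_0})ZZ^\top\bigr)h_0(t)\dd t .
\end{align*}
Hence $\mathcal I\succeq c\Sigma\succeq cJ$.

On $\mathcal Q(\rho,L)$, we have $P(\Delta_{12}=1)\ge P(\delta_1=\delta_2=1)\ge\rho^2$, and $Z$ has density at most $L$ on $[-2,2]^p$.
For a Euclidean unit vector $u$ and $s>0$, it follows that
\begin{equation}
\label{eq:nondeg}
u^\top\Sigma u\ge s^2\{\rho^2-P(|u^\top Z|\le s)\}\ge s^2(\rho^2-CLs).
\end{equation}
Take $s=\rho^2/(2CL)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gb}}
\label{app:gb}

\begin{proof}
Let $U_n:=\binom n2^{-1}\ell_n$.
Its derivatives are $U$-statistics with bounded kernels.
Put $S_n:=\nabla U_n(\beta_0)$ and $H_n:=-\nabla^2U_n(\beta_0)$.
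Then $\E S_n=0$ by Lemma~\ref{lem:pair}, while $\E H_n=J$ and $\E\nabla^3U_n(\beta_0)=-Q$.
Let
\[
\xi:=\sum_{j=1}^4|\nabla^jU_n(\beta_0)-\E\nabla^jU_n(\beta_0)| .
\]
The inequality of \citet{hoeffding1963} for bounded $U$-statistics gives $P(\xi>x)\le Ce^{-cnx^2}$.

Work on $\mathcal A:=\{\xi\le\epsilon\}$ for a small constant $\epsilon$.
On a fixed ball containing $\mathcal B$ we have $-\nabla^2U_n\succeq cH_n\succeq cI_p$.
Therefore $U_n$ has a stationary point $\tilde\beta$ with $|\tilde\beta-\beta_0|\le C\xi$, and a ball of fixed radius $r_0$ around $\tilde\beta$ lies in $\mathcal B$.

Put $t:=\eta\binom n2$ and $g(w):=\pi(\tilde\beta+w)\exp[t\{U_n(\tilde\beta+w)-U_n(\tilde\beta)\}]$ on $\mathcal B-\tilde\beta$.
For $t\ge1$ we have $\int g\ge ct^{-p/2}$ and $\int_{|w|>r_0}g\le Ce^{-ct}$.
For $|w|\le r_0$, the linear term of the exponent vanishes and the quadratic term is even, so
\[
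|g(w)-g(-w)|\le C(|w|+t|w|^3)e^{-ct|w|^2}.
\]
Thus $|\int wg(w)\dd w|\le Ct^{-p/2-1}$, and $|\GB-\tilde\beta|\le C/t$ on $\mathcal A$.
This bound is trivial for $t<1$.
Since $\GB$ is bounded, for fixed $\eta$ we also obtain
\begin{equation}
\label{eq:tail}
P(|\GB-\beta_0|>x)\le Ce^{-cnx^2},\qquad x>0 .
\end{equation}

Expand $\nabla U_n(\tilde\beta)=0$ to third order at $\beta_0$ and solve by successive substitution.
On $\mathcal A$, this gives
\[
\tilde\beta-\beta_0=J^{-1}S_n-J^{-1}(H_n-J)J^{-1}S_n-\tfrac12J^{-1}Q[J^{-1}S_n,J^{-1}S_n]+\Pi_3+O(\xi^4),
\]
where $\Pi_3$ is a cubic form, with bounded nonrandom coefficients, in the centered $U$-statistics that make up $\xi$.
The complement of $\mathcal A$ contributes $O(e^{-cn})$ to all expectations, and $\E\xi^4=O(n^{-2})$.

A product of three centered kernels has mean zero unless each index pair meets another one.
The three pairs then involve at most four indices, so $\E\Pi_3=O(n^4/n^6)$.
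Two centered $U$-statistics with bounded symmetric kernels $k$ and $k'$ have covariance $4n^{-1}\E(k_{12}k'_{13})+O(n^{-2})$.
Hence the quadratic terms have mean $\mu/n+O(n^{-2})$, which proves the expansion.

In the example, $\Delta_{12}=1$, so $H_{12}$ depends only on covariates and $\E(H_{12}\psi_{13})=0$.
Thus $\mu=-2J^{-3}Q\,\E[\{\E(\psi_{12}\mid\mathcal D_1)\}^2]$, and $Q=\E\{\sigma''(Z\beta_0)Z^3\}$ has the sign of $-\beta_0$.
The function $\E(\psi_{12}\mid X_1=x,T_1=t)$ is continuous and is positive at $(x,t)=(1,0)$.
Therefore $\mu\beta_0>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exp}}
\label{app:exp}

For $f(w)=\sum_\alpha c_\alpha w^\alpha$, let $\|f\|_R:=\sum_\alpha|c_\alpha|R^{\alpha_1+\dots+\alpha_p}$.
For a matrix of series, take the largest row sum of these norms.
Both norms are submultiplicative, and $\sum_l\|D_lf\|_R\le\|f\|_R/R$.

\begin{lemma}\ttl{Polynomial correction}
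\label{lem:rec}
Let $\theta$ lie in a fixed bounded set and put $w_0:=\beta_0-\theta$.
There are constants $c_0,C$, independent of $h$ and $\gamma$, such that the following hold conditionally on the design, with $R:=c_0\gamma/h$, for every real power series with $\|f\|_R<\infty$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $|\hat f|\le(C/\gamma^2)^d\|f\|_R$.
\item If $|w_0|\le R$, then $|\E\hat f-f(w_0)|\le(3|w_0|/R)^d\|f\|_R$.
\item Suppose that $|w_0|\le R/12$, that the first two batches have $d$ frames each, and that the others have $b:=\lceil C\gamma^{-4}\rceil$ frames each.
Then, with $\zeta:=|w_0|+d^{-1/2}$,
\[
\|\hat f-f(0)\|_{L^2}\le C_{h,\gamma}\{\zeta|\nabla f(0)|+\zeta^2\|f\|_R\}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The functions $\chi_j$ are analytic and bounded by an absolute constant on the complex disc $|s|\le1/2$.
Since $\|Z_j^\top w\|_R\le phR$, Cauchy's estimates give $\|\chi_j(Z_j^\top w)-1\|_R\le ChR$ when $phR\le1/4$.
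Also $|\mathbf Z^{-1}||\mathbf Z|\le p/\gamma$.
For small $c_0$ we obtain $\|A_g-I_p\|_R\le1/2$, hence $\|A_g^{-1}\|_R\le2$ and
\begin{equation}
\label{eq:contract}
\|f_g\|_R\le(2|V_g|/R)\,\|f_{g-1}\|_R .
\end{equation}
Each frame has $|V|\le C/(\gamma h)\le CR/\gamma^2$, which proves (i).

The identity $\sigma(Z_j^\top\theta+s)-\sigma_j=\sigma_j(1-\sigma_j)s\chi_j(s)$ and Lemma~\ref{lem:pair} give $\E V_g=A_g(w_0)w_0$.
Thus $|\E V_g|\le3|w_0|/2$ when $|w_0|\le R$.
By independence of the batches, $\bar f_g:=\E f_g$ obeys \eqref{eq:rec} with $\E V_g$ in place of $V_g$.
At $w=w_0$ the matrix $A_g(w_0)$ cancels, so
\[
\bar f_g(w_0)=\sum_lw_{0,l}(D_l\bar f_{g-1})(w_0)=\bar f_{g-1}(w_0)-\bar f_{g-1}(0).
\]
Summing over $g\le d$ gives $f(w_0)-\E\hat f=\bar f_d(w_0)$.
The analogue of \eqref{eq:contract} for $\bar f_g$ now proves (ii).

For (iii), the choice of $b$ gives $\|2V_g/R\|_{L^2}\le3|w_0|/R+1/4\le1/2$ for $g\ge3$.
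For $g=1,2$ we have $\|V_g\|_{L^2}\le C_{h,\gamma}\zeta$.
Since $A_1(0)=I_p$, we have $f_1(0)=\nabla f(0)^\top V_1$.
By \eqref{eq:contract} and independence, $\|f_g(0)\|_{L^2}\le C_{h,\gamma}2^{-g}\zeta^2\|f\|_R$ for $g\ge2$.
Summation completes the proof.
\end{proof}

For an integer $2/h$, partition $[-1,1]^p$ into $\nu=(2/h)^p$ cubes of side $h$, called \emph{cells}.

\begin{lemma}\ttl{Supply of frames}
\label{lem:frames}
Assume either $P\in\mathcal P(\lambda)$ and $h=2$, or $P\in\mathcal Q(\rho,L)$.
Sort $m$ subjects by cell and cut the subjects of each cell, in index order, into groups of $p$ pairs.
There are $\gamma,c_1,c>0$, independent of $h$, such that for each fixed $h$ and all large $m$, at least $c_1m$ groups are $(h,\gamma)$-frames with probability at least $1-2e^{-cm}$.
\end{lemma}
\begin{proof}
For a cell $\Gamma$ of positive probability, let $\Sigma_\Gamma:=h^{-2}\E(\Delta_{12}Z_{12}Z_{12}^\top\mid X_1,X_2\in\Gamma)$.
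Call $\Gamma$ regular if $\Sigma_\Gamma\succeq\lambda_0I_p$, where $\lambda_0>0$ is chosen below.
For a group in such a cell, expanding the determinant gives
\[
\E\Bigl\{\det(\mathbf Z/h)^2\prod_{j\le p}\Delta_j\Bigr\}=p!\det\Sigma_\Gamma\ge p!\,\lambda_0^p .
\]
The entries of $\mathbf Z/h$ are bounded by one.
Hence, with probability at least $c$, all pairs are comparable and $|\det(\mathbf Z/h)|\ge c$.
By Cramer's rule the group is then a frame, with $\gamma$ depending only on $p$ and $\lambda_0$.

In the first case the single cell is regular with $\lambda_0=\lambda/4$.
In the second case, the cells with $P(\delta=1,X\in\Gamma)\ge\rho/(2\nu)$ have total probability at least $\rho/2$.
Conditionally on such a cell, the event probability is at least $\rho/(2^{p+1}L)$ and $X/h$ has density at most $2^{p+1}L/\rho$.
The argument of \eqref{eq:nondeg} shows that these cells are regular for some $\lambda_0$ independent of $h$.

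Apply Hoeffding's inequality first to the number of subjects in regular cells, and then, given the cell memberships, to the number of frames.
At most $2p\nu$ subjects are left ungrouped.
\end{proof}

\begin{lemma}\ttl{Properties of the one-step map}
\label{lem:G}
On $\mathcal P(\lambda)$ we have $\E G(\beta_0)=\beta_0$, $\|\nabla G(\theta)\|_{L^4}\le Cm^{-1/2}$, and
\[
\Bigl\|G(\theta)-\beta_0-\frac1m\sum_i\mathcal I^{-1}\phi_i\Bigr\|_{L^2}\le\frac{C\sqrt{\log m}}{m},
\]
where the sum is over the second fold.
Every coordinate $f$ of $G$ or of $G(\theta+\cdot)$ satisfies $\|f\|_R\le Ce^{pR}$ for all $R>0$.
\end{lemma}
\begin{proof}
The last claim holds because $\theta$ and $M$ are bounded, and $\Psi$ is a combination of the functions $e^{X_j^\top\beta}$ with coefficients of bounded total size.
Given the first fold, $\Psi(\beta_0;\theta)$ is a sum of integrals of bounded predictable processes against the $N_i$.
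Its compensator vanishes because $\sum_{i,j\in\mathcal R(t)}(X_i-X_j)e^{(X_i+X_j)^\top\beta_0}=0$.
This proves $\E G(\beta_0)=\beta_0$.

In either fold, let $\bar X(t)$ and $\hat v(t)$ be the empirical versions of $\bar x(t)$ and $v(t)$, and let $r_i$ be the size of $\mathcal R(T_i)$.
Given $\mathcal D_i$ with $T_i=t$ and the set $\mathcal R(t)$, the other members of this set have independent covariates with the law of $X$ given $T\ge t$.
Both $\bar X$ and $\hat v$ are Lipschitz functions of the risk-set average of $e^{X^\top\beta_0}(1,X,XX^\top)$, and subject $i$ changes this average by $O(1/r_i)$.
Hence
\[
\xi_i:=\delta_i\sqrt{r_i}\,\{|\bar X-\bar x|(T_i)+|\hat v-v|(T_i)\}\quad\text{satisfies}\quad \E\xi_i^4\le C,\quad \E(\xi_i^2\mid\delta_i,r_i)\le C\delta_i .
\]
The $r_i$ of distinct events are distinct positive integers.
H\"older's inequality therefore gives
\[
\Bigl(\frac1m\sum_i r_i^{-1/2}\xi_i\Bigr)^4\le\Bigl(\frac1m\sum_{r\le m}r^{-2/3}\Bigr)^3\frac1m\sum_i\xi_i^4\le\frac{C}{m^3}\sum_i\xi_i^4 .
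\]
Consequently, the observed information $\hat{\mathcal I}:=m^{-1}\sum_i\delta_i\hat v(T_i)$ at $\beta_0$ satisfies $\|\hat{\mathcal I}-\mathcal I\|_{L^4}\le Cm^{-1/2}$.
The observed information is Lipschitz in the parameter, and eigenvalue truncation followed by inversion is Lipschitz.
With \eqref{eq:tail}, this gives $\|M-\mathcal I^{-1}\|_{L^4}\le Cm^{-1/2}$.

In the second fold, let $S:=\Psi(\beta_0;\beta_0)=m^{-1}\sum_i\int(X_i-\bar X)\dd\mathcal M_i$.
Differentiation gives
\[
\nabla_\beta\Psi(\beta_0;\beta_0)=-\hat{\mathcal I}+\frac1m\sum_i\int(X_i-\bar X)\bar X^\top\dd\mathcal M_i .
\]
Both martingales have at most $m$ jumps, each of size $O(1/m)$.
Their $L^4$ norms are thus $O(m^{-1/2})$ by the Burkholder--Davis--Gundy inequality.
Since $\nabla_\beta\Psi$ is Lipschitz in both arguments on bounded sets, the bound on $\nabla G(\theta)=I_p+M\nabla_\beta\Psi(\theta;\theta)$ follows.

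Finally, $\Psi(\theta;\theta)=S-\hat{\mathcal I}(\theta-\beta_0)+O(|\theta-\beta_0|^2)$, so
\[
G(\theta)-\beta_0-\mathcal I^{-1}S=(I_p-M\hat{\mathcal I})(\theta-\beta_0)+(M-\mathcal I^{-1})S+O(|\theta-\beta_0|^2),
\]
which is $O(1/m)$ in $L^2$.
The martingale isometry gives
\[
\E\Bigl|S-\frac1m\sum_i\phi_i\Bigr|^2\le\frac{C}{m^2}\,\E\sum_i\frac{\xi_i^2}{r_i}\le\frac{C}{m^2}\,\E\sum_i\frac{\delta_i}{r_i}\le\frac{C\log m}{m^2}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Take $h=2$, the constants $\gamma,c_1$ from Lemma~\ref{lem:frames}, the constants $R,b$ from Lemma~\ref{lem:rec}, and $c_2\le c_1/(b+2)$.
Fix a rotation.
Let $\mathcal G$ be the event that there are enough frames, and let $\mathcal G':=\mathcal G\cap\{|w_0|\le R/12\}$.
Both are determined by the design of the pairs in the third fold.

On $\mathcal G'$, Lemma~\ref{lem:rec}(ii) shows that the conditional mean of $\hat G$ is within $C4^{-d}$ of $G(\beta_0)$.
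Lemma~\ref{lem:rec}(iii), Lemma~\ref{lem:G}, \eqref{eq:tail} and the Cauchy--Schwarz inequality give
\begin{equation}
\label{eq:close}
\E\{\one_{\mathcal G'}|\hat G-G(\theta)|^2\}\le C/m^2 .
\end{equation}
The complement of $\mathcal G'$ has probability at most $Ce^{-cm}$, and $|\hat G|\le C^{d+1}$ always, with $c,C$ independent of $c_2$.
Choose $c_2$ so small that $C^{2d}\le e^{cm/2}$.
The complement then contributes an exponentially small amount to the first and second moments.

Since $\E G(\beta_0)=\beta_0$, the bias bound follows.
For the second bound, combine \eqref{eq:close} with Lemma~\ref{lem:G} and average over the rotations.
The unused subjects, at most two, change the average of the $\phi_i$ by $O(1/n)$ in $L^2$.
The converse follows from $\mathcal Q(1/4,2^{-p})\subset\mathcal P(\lambda)$ and the lower bound proved next.
\end{proof}

\subsection{Proof of the Lower Bounds in Theorem~\ref{thm:main}}
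\label{app:lower}

Let $\mathsf T_m$ be the Chebyshev polynomial of degree $m$, and put
\[
q_m(x):=\mathsf T_m\Bigl(\frac{1+\rho-2x}{1-\rho}\Bigr)\Big/\mathsf T_m\Bigl(\frac{1+\rho}{1-\rho}\Bigr).
\]
By Chebyshev's extremal theorem, $q_m$ minimizes $\max_{[\rho,1]}|q|$ among real polynomials of degree at most $m$ with $q(0)=1$.
Writing $\kappa=\kappa(\rho)$, we have
\begin{equation}
\label{eq:cheb}
\max_{[\rho,1]}|q_m|=\frac{2}{\kappa^m+\kappa^{-m}}\in[\kappa^m,2\kappa^m].
\end{equation}

\begin{proof}
Choose $\beta,\beta'\in\mathcal B_0$ and a coordinate $l$ with $\beta_l-\beta'_l=d_0$.
Let $X$ be uniform and $h_0(t)=\one\{t>1\}$.
Independently of $X$, let $C^*=\infty$ with probability $x$ and $C^*=1$ otherwise.
These laws belong to $\mathcal Q$ for $x\in[\rho,1]$.

Under either coefficient, the number $K$ of events is binomial $(n,x)$.
The law of the data given $K=j$ does not depend on $x$, and for $j=0$ it does not depend on the coefficient either.
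Define
\[
e_j:=1-\{\E_\beta(\hat\beta_l\mid K=j)-\E_{\beta'}(\hat\beta_l\mid K=j)\}/d_0 .
\]
Then $B_e(0)=e_0=1$ and $|B_e|\le2\Bias_{\mathcal Q}(\hat\beta)/d_0$ on $[\rho,1]$.
The extremal theorem and \eqref{eq:cheb} give the bound in (a).

Moreover, $d_0e_j=\E_{\beta'}(\hat\beta_l-\beta'_l\mid K=j)-\E_\beta(\hat\beta_l-\beta_l\mid K=j)$.
Under the hypothesis of (b), the inequalities of Jensen and Minkowski give $B_{e^2}\le1$ on $[\rho,1]$.
Thus $e$ is admissible, and $\max_{[\rho,1]}|B_e|\ge\kappa_*(\rho)^n$.
\end{proof}

\subsection{Proof of the Upper Bounds in Theorem~\ref{thm:main}}
\label{app:upper}

The next proposition turns any polynomial for the binomial problem into an estimator in the Cox model.

\begin{proposition}\ttl{Transfer from the binomial model}
\label{prop:transfer}
Fix $e\in\mathbb R^{m_0+1}$ with $e_0=1$ and $\kappa_0:=\max_{[\rho,1]}|B_e|^{1/m_0}<1$.
Fix also an integer $r\ge1$ and a constant $C_0$.
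For every real power series $f$ with $\|f\|_R\le C_0e^{pR}$ for all $R>0$, there is a bounded statistic $\tilde f$ of $n$ subjects, linear in $f$, such that
\[
|\E_P\tilde f-f(\beta_0)|\le\kappa_0^ne^{o(n)}
\]
uniformly in $f$ and $P\in\mathcal Q$.
If $e$ is admissible, then also $\|\tilde f\|_{L^2}\le C_1^{n/r}e^{o(n)}$, where $C_1$ depends only on $e$.
\end{proposition}

\begin{proof}
We write the constant $1$ as a sum of expected signed weights.
Each weight either has a very small mean or is supported on samples with many comparable pairs whose covariates are close.
On such samples, Lemma~\ref{lem:rec} estimates $f(\beta_0)$ with a superexponentially small bias.
We may use auxiliary randomization, since averaging it out preserves the mean and does not increase the $L^2$ norm.

\medskip\noindent\emph{Step 1: Parameters.}
Put $\ell:=(\log n)^{1/5}$ and use $\nu:=\lceil(n/\ell)^{1/p}\rceil^p$ cells of side $h=2\nu^{-1/p}$.
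Set
\[
k:=p\lceil n/\ell^2\rceil,\qquad \gamma:=e^{-\ell^3},\qquad d:=\lceil n/\ell^4\rceil,\qquad R:=c_0\gamma/h .
\]
Then
\begin{equation}
\label{eq:scales}
\nu=o(n),\quad kh^p\to0,\quad d=o(k),\quad R=o(n),\quad \log R\sim\ell^5/p .
\end{equation}
Form $r$ disjoint blocks.
Each consists of $2\nu$ \emph{reference} subjects and $N:=\lfloor(n/r-2\nu)/m_0\rfloor$ further groups of $m_0$ subjects.
Put $q:=B_e^N$, and write $g^{[j]}:=g^{(j)}/j!$ for any polynomial $g$.
Steps 2--5 concern a single block.

\medskip\noindent\emph{Step 2: A decomposition of unity.}
For a cell $\Gamma$, let
\[
F_\Gamma(t):=P(X\in\Gamma,\delta=1,T<t),\qquad y_\Gamma(t):=P(X\in\Gamma,T\ge t).
\]
Every polynomial $g$ satisfies
\begin{equation}
\label{eq:cell}
g(0)=g(F_\Gamma(\infty))-\int g'(F_\Gamma+y_\Gamma)\dd F_\Gamma
+\int\!\!\int_0^1g''(F_\Gamma+sy_\Gamma)\dd s\;y_\Gamma\dd F_\Gamma .
\end{equation}
Indeed, the last term equals $\int\{g'(F_\Gamma+y_\Gamma)-g'(F_\Gamma)\}\dd F_\Gamma$, and $F_\Gamma$ is continuous with $F_\Gamma(0)=0$.

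Label the three terms of \eqref{eq:cell} by $0,1,2$.
For a labeling $a=(a_\Gamma)\in\{0,1,2\}^\nu$, let $j_a:=\sum_\Gamma a_\Gamma\le2\nu$.
Let $\mathcal E_a$ be the event that, among the first $j_a$ reference subjects, each cell $\Gamma$ contains exactly $a_\Gamma$ subjects, the subject in each cell with label $1$ has an event, and the pair in each cell with label $2$ is comparable.
On $\mathcal E_a$, let $t_\Gamma$ be the smallest follow-up time of these subjects in an occupied cell $\Gamma$.
A comparable pair contributes the measure $2y_\Gamma\dd F_\Gamma$, and the factors $2$ cancel against the multinomial coefficient.
The law of $(t_\Gamma)$ restricted to $\mathcal E_a$ is therefore
\begin{equation}
\label{eq:law}
j_a!\prod_{a_\Gamma=1}\dd F_\Gamma(t_\Gamma)\prod_{a_\Gamma=2}y_\Gamma(t_\Gamma)\dd F_\Gamma(t_\Gamma).
\end{equation}

Draw independent uniform variables $s_\Gamma$ on $[0,1]$.
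On $\mathcal E_a$, define a function with values in $[0,1]$ by setting, for $X\in\Gamma$,
\[
\varphi_a(T,\delta,X):=
\begin{cases}
\delta,&a_\Gamma=0,\\
\delta\one\{T<t_\Gamma\}+\one\{T\ge t_\Gamma\},&a_\Gamma=1,\\
\delta\one\{T<t_\Gamma\}+s_\Gamma\one\{T\ge t_\Gamma\},&a_\Gamma=2.
\end{cases}
\]
Let $u_a:=\int\varphi_a\dd P\in[0,1]$.
The contribution of $\Gamma$ to $u_a$ is exactly the argument in term $a_\Gamma$ of \eqref{eq:cell}.
Apply \eqref{eq:cell} to each variable of the polynomial $q(\sum_\Gamma x_\Gamma)$ and use \eqref{eq:law}.
This gives
\begin{equation}
\label{eq:unity}
1=q(0)=\sum_a(-1)^{j_a}\,\E\{\one_{\mathcal E_a}\,q^{[j_a]}(u_a)\}.
\end{equation}

\medskip\noindent\emph{Step 3: Observable weights.}
For each non-reference subject $i$, toss a coin with success probability $\varphi_a(\mathcal D_i)$, using an auxiliary uniform variable.
Let $K_1,\dots,K_N$ count the successes in the $N$ groups.
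Given the reference subjects and $(s_\Gamma)$, these counts are independent and binomial $(m_0,u_a)$.

Define $e^{[j]}\in\mathbb R^{m_0+1}$ by $B_{e^{[j]}}=B_e^{[j]}$.
These vectors vanish for $j>m_0$, so their entries are bounded by some $C_1\ge1$ depending only on $e$.
Set
\[
W_a:=(-1)^{j_a}\one_{\mathcal E_a}\sum_{j_1+\dots+j_N=j_a}\ \prod_{i=1}^Ne^{[j_i]}_{K_i}.
\]
By the Leibniz rule, $\E W_a$ is the summand in \eqref{eq:unity}.
The sum defining $W_a$ has at most $\binom{N+2\nu}{2\nu}=e^{o(n)}$ terms.
Hence
\begin{equation}
\label{eq:W}
\sum_a\E W_a=1,\qquad |W_a|\le C_1^{n/r}e^{o(n)},
\end{equation}
and the number of labelings is $3^\nu=e^{o(n)}$.

\medskip\noindent\emph{Step 4: Labelings with few pairs.}
Call $a$ \emph{poor} if fewer than $k$ cells have label $2$, and \emph{rich} otherwise.
On cells with label $0$ or $1$ we have $\varphi_a\ge\delta$.
For poor $a$, it follows that $u_a\ge\rho-kLh^p=\rho-o(1)$.
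By continuity, $|B_e(u_a)|\le\kappa_0^{m_0}+o(1)$, and $B_{e^2}(u_a)\le1+o(1)$ if $e$ is admissible.
Note that $\kappa_0>0$, because $B_e$ is a nonzero polynomial.

In each product in $W_a$, the factors are conditionally independent, and all but at most $2\nu=o(n)$ of them have $j_i=0$.
Therefore $W:=\sum_{a\text{ poor}}W_a$ and $\omega:=\E W$ satisfy
\begin{equation}
\label{eq:poor}
|\omega|\le e^{o(n)}C_1^{2\nu}\{\kappa_0^{m_0}+o(1)\}^{N-2\nu}=\kappa_0^{n/r}e^{o(n)}.
\end{equation}
If $e$ is admissible, the same argument gives $\|W\|_{L^2}\le e^{o(n)}C_1^{2\nu}\{1+o(1)\}^{N}=e^{o(n)}$.

\medskip\noindent\emph{Step 5: Labelings with many pairs.}
For rich $a$, on $\mathcal E_a$, take the pairs in the first $k$ cells with label $2$ and divide them into $k/p$ groups of $p$.
If at least $d$ groups are $(h,\gamma)$-frames, let $\hat f_a$ be the statistic \eqref{eq:rec} with $\theta=0$, using the first $d$ frames as batches of size one.
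In all other cases put $\hat f_a:=0$.
Let $\mathcal E_a'\subset\mathcal E_a$ be the event that there are fewer than $d$ frames.

To bound $P(\mathcal E_a')$, suppose first that the covariates are independent and uniform in their assigned cells.
The rows of each $\mathbf Z/h$ are then independent, with densities at most one on $[-1,1]^p$.
Each row lies within distance $x$ of the span of the others with probability at most $Cx$.
The columns of $(\mathbf Z/h)^{-1}$ have the reciprocals of these distances as their Euclidean norms.
Hence the groups violate $|\mathbf Z^{-1}|\le(\gamma h)^{-1}$ independently, each with probability at most $C\gamma$.

On $\mathcal E_a'$, at least $k/(2p)$ groups violate this bound when $n$ is large.
Sum over the at most $j_a!$ assignments of subjects to cells, and bound the true covariate density by $L$.
Since $j_aLh^p\le2^{p+1}L$, we obtain
\[
P(\mathcal E_a')\le j_a!\,(Lh^p)^{j_a}\,2^{k}(C\gamma)^{k/(2p)}\le(2^{p+1}L)^{2\nu}\,2^k(C\gamma)^{k/(2p)}\le e^{-cn\ell}.
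\]

By \eqref{eq:scales}, $\|f\|_R\le e^{o(n)}$.
Since $d\log(1/\gamma)=o(n)$, Lemma~\ref{lem:rec}(i) gives $|\hat f_a|\le e^{o(n)}$.
Since $d\log R\sim n\ell/p$, Lemma~\ref{lem:rec}(ii) bounds the conditional bias of $\hat f_a$ on $\mathcal E_a\setminus\mathcal E_a'$ by $e^{-cn\ell}$.

The weight $W_a$ depends on a pair only through its covariates, its comparability and its smaller follow-up time.
It is therefore a function of the design.
Conditioning on the design and using \eqref{eq:W}, we get
\[
|\E(W_a\hat f_a)-f(\beta_0)\E W_a|\le e^{-cn\ell}.
\]
Consequently, $\Phi:=\sum_{a\text{ rich}}W_a\hat f_a$ satisfies
\[
\E\Phi=(1-\omega)f(\beta_0)+O(e^{-cn\ell}),\qquad|\Phi|\le C_1^{n/r}e^{o(n)}.
\]

\medskip\noindent\emph{Step 6: Combining the blocks.}
Compute $\Phi$ from the first block, and compute independent copies $W^{(1)},\dots,W^{(r-1)}$ of $W$ from the others.
Put
\[
\tilde f:=\Phi\sum_{j=0}^{r-1}\prod_{i=1}^jW^{(i)} .
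\]
By independence, $\E\tilde f=(1-\omega^r)f(\beta_0)+O(e^{-cn\ell})$.
Since $\ell\to\infty$, the bias bound follows from \eqref{eq:poor}.
The $L^2$ bound follows from independence and the bounds on $\Phi$ and $W$.
\end{proof}

\begin{proof}[Proof of the upper bounds]
For (a), apply Proposition~\ref{prop:transfer} to the coordinate functions, with $r=1$ and $B_e=q_{m_0}$.
By \eqref{eq:cheb}, $\kappa_0\to\kappa(\rho)$ as $m_0\to\infty$.
Thus, for every $i\ge1$, there is a sequence of estimators with bias at most $\{\kappa(\rho)+1/i\}^n$ for all $n\ge n_i$, and we may take $n_i$ strictly increasing.
Use the $i$th sequence for $n_i\le n<n_{i+1}$.

For (b), note that $\kappa_*(\rho)<1$, since $e=(1,0)$ is admissible.
Fix an admissible $e$ with $\kappa_0<1$ and an integer $K\ge4$, and form $K$ folds of size $m=\lfloor n/K\rfloor$.
The constants $\gamma,c_1$ of Lemma~\ref{lem:frames} and the batch size $b$ of Lemma~\ref{lem:rec} do not depend on $h$.
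Put $c_2:=c_1/(b+2)$ and $d:=\lfloor c_2m\rfloor$.
Because $w_0=\beta_0-\theta$ is bounded and $R=c_0\gamma/h$, we can now fix $h$ so small that
\[
3|w_0|/R\le\min\{1/4,\ \kappa_0^{K/c_2}\}\quad\text{always}.
\]

For each cyclic rotation, construct $G$ from the first two folds and group the third fold as in Lemma~\ref{lem:frames}.
On the event $\mathcal G$ that there are at least $(b+2)d$ frames, compute $\hat G$ as in Algorithm~\ref{alg}.
On $\mathcal G^c$, let $\hat G$ be the statistic of Proposition~\ref{prop:transfer} for the coordinates of $G$, computed from the remaining $K-3$ folds.
The growth condition of that proposition holds by Lemma~\ref{lem:G}.

The conditional mean of $\hat G$ differs from $G(\beta_0)$ by at most $C\kappa_0^{Kd/c_2}\le C\kappa_0^n$ on $\mathcal G$, and by at most $\kappa_0^{(K-3)m}e^{o(n)}$ on $\mathcal G^c$.
Since $\E G(\beta_0)=\beta_0$,
\[
|\E\hat G-\beta_0|\le\kappa_0^{(1-3/K)n}e^{o(n)}.
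\]
The bound \eqref{eq:close} holds with $\mathcal G'=\mathcal G$.
Conditioning on the first three folds gives
\[
\E\{\one_{\mathcal G^c}|\hat G-G(\theta)|^2\}\le e^{-cm}\,C_1^{2n/r}e^{o(n)} .
\]
Neither $c$ nor $C_1$ depends on $r$, so this is exponentially small for a sufficiently large fixed $r$.
By Lemma~\ref{lem:G}, the average of $\hat G$ over the $K$ rotations is efficient on $\mathcal Q$.

The base $\kappa_0^{1-3/K}$ can be made arbitrarily close to $\kappa_*(\rho)$, which is at least $\kappa(\rho)>0$.
Repeat the diagonal argument from (a), choosing $n_i$ so that the supremum in the definition of efficiency is also at most $1/i$ for $n\ge n_i$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:kappa}}
\label{app:kappa}

\begin{proof}
The extremal property of $q_m$ and \eqref{eq:cheb} give $\kappa_*\ge\kappa$.
Let $x_1,\dots,x_m\in(\rho,1)$ be the roots of $q_m$, and put $a_i:=1/x_i-1>0$.
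Then $q_m(x)=\prod_i\{(1-x)-a_ix\}=B_e(x)$, where
\[
e_j=(-1)^j\binom mj^{-1}\sum_{i_1<\dots<i_j}a_{i_1}\cdots a_{i_j}.
\]
For $z>1$ we have $\mathsf T_m'(z)/\mathsf T_m(z)\le m/\sqrt{z^2-1}$.
Hence $\sum_i1/x_i=-q_m'(0)\le m/\sqrt\rho$.
Maclaurin's inequality now gives
\[
|e_j|\le\Bigl(\frac1m\sum_ia_i\Bigr)^j\le(\rho^{-1/2}-1)^j .
\]
For $\rho\ge1/4$ this is at most one, so $e$ is admissible.
Letting $m\to\infty$ in \eqref{eq:cheb} gives $\kappa_*=\kappa$.

For any $\rho$, the vector $e=(1,-(1-\rho)/(1+\rho))$ is admissible and has $B_e(x)=1-2x/(1+\rho)$.
This proves the upper bound on $\kappa_*$.

For the lower bound, let $e\in\mathbb R^{m+1}$ be admissible and let $\rho\le1/2$.
For complex $z$ with $|z|\le2\rho$, the Cauchy--Schwarz inequality gives
\[
|B_e(z)|^2\le B_{e^2}(\rho)\Bigl(\frac{|z|^2}{\rho}+\frac{|1-z|^2}{1-\rho}\Bigr)^m\le\Bigl(1+\frac{|z-\rho|^2}{\rho(1-\rho)}\Bigr)^m\le e^{18m\rho}.
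\]
Let $\omega_0>0$ be the harmonic measure, seen from $0$, of the slit in the domain $\{|z|<2\rho\}\setminus[\rho,2\rho)$.
By scaling, $\omega_0$ is an absolute constant.
Since $\log|B_e|$ is subharmonic,
\[
0=\log|B_e(0)|\le\omega_0\log\max_{[\rho,1]}|B_e|+9m\rho .
\]
Therefore $\kappa_*(\rho)\ge e^{-9\rho/\omega_0}$.
\end{proof}

\end{document}
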